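# How Far Can Packing Replace Fill Distance? Optimal Reference Sets and a √2 Threshold for Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective optimization (MOO) often asks for $K$ solutions that cover the Pareto front with the smallest Euclidean *fill distance*. This nested min–max–min problem is usually replaced by a packing problem, at the cost of a factor of 2 or 4. We determine how far such a replacement can go. For every fixed $\alpha>\sqrt2$ and every compact front, with any number of objectives, we construct a reference set of $O(K^{j(\alpha)})$ Pareto objectives on which the fill distance of *every* $K$-point design is correct within a factor $\alpha$. The integer $j(\alpha)$ is given by an explicit recursion. When designs may lie off the front, this exponent is optimal for all $\alpha$ outside a discrete set, already on connected fronts with $O(\log K)$ objectives. For fronts given by ReLU networks, the construction yields a $(\sqrt2+\varepsilon)$-optimal design, up to an arbitrarily small additive error, in polynomial time with an NP oracle. In the same model, every factor below $\sqrt2$ is $\Sigma_2^p$-hard.

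## 1 Introduction

A multiobjective problem with $m$ objectives has the form

$$\min_{x\in\mathcal X} f(x)=(f_1(x),\dots,f_m(x)). \tag{1}$$

One objective vector *dominates* another if it is no larger in any coordinate and differs from it. The attainable vectors that no attainable vector dominates are the *Pareto objectives*, and they form the Pareto front (PF) $\mathcal T$. A user can inspect only a few of them. The quality of a finite set $\mathbb Y$ as a summary of a set $\mathcal A$ is measured by the fill distance (FD)

$$\mathrm{FD}_{\mathcal A}(\mathbb Y)=\max_{y\in\mathcal A}\min_{c\in\mathbb Y}\|y-c\|,\qquad d^{\rm FD}=\min_{\mathbb Y\subset\mathcal T,\ |\mathbb Y|\le K}\mathrm{FD}_{\mathcal T}(\mathbb Y). \tag{2}$$

Zhang et al. [1] regard the three nested optimizations in (2) as the main obstacle to uniform designs. They instead maximize the smallest pairwise distance $d^{\rm Pack}$ of $K$ Pareto objectives, and prove $d^{\rm Pack}/4\le d^{\rm FD}\le d^{\rm Pack}$ on connected fronts. The classical farthest-first rule gives a factor of 2 [2]. Finer grids give any factor above 1, but their size is exponential in $m$ [3].

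This leaves two questions. How accurate can a surrogate be if it uses polynomially many Pareto objectives, however large $m$ is? And is the min–max–min problem really harder than its surrogates?

The answer to both is governed by $\sqrt2$. Our construction is a *graded packing*. An ordinary packing keeps each point away from its nearest neighbour. A graded packing also keeps it away from its neighbours of rank about $K,K^2,\dots$, at increasing distances. Our contributions are as follows.

1. For fixed $\alpha>\sqrt2$, every compact front has a subset of size $O(K^{j(\alpha)})$ that measures the FD of all designs within a factor $\alpha$. Except at a discrete set of values of $\alpha$, we prove a matching lower bound on connected fronts, using designs that may lie off the front.
2. For fronts given by ReLU networks, $\sqrt2$ is the approximation threshold of (2) for polynomial-time algorithms with an NP oracle, unless the polynomial hierarchy collapses. Such an oracle already solves max-packing to any desired precision.
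3. The subsets in item 1 can be maintained in one pass over a stream of objective vectors, storing $O(K^{j(\alpha)})$ of them.

**Notations.** Norms are Euclidean and balls are closed. A *design* is a nonempty set of at most $K$ points of $\mathbb R^m$, and a *Pareto design* is a design contained in $\mathcal T$. Fronts are nonempty and compact. Every compact set of mutually nondominated vectors is a front: take $f(x)=x$ on that set. In particular, any compact subset of $\mathbb R^{m-1}$ becomes a front when placed isometrically in the hyperplane $\sum_i y_i=0$. Constants written $C_\alpha$, $c_\alpha$ or $O_\alpha(\cdot)$ depend only on $\alpha$.

## 2 Related works

Three lines of work bear on these questions.

### 2.1 Uniform designs on Pareto fronts

Covering and packing are the minimax and maximin criteria of experimental design [4]. Sayın [5] proposed them for MOO as coverage error and uniformity. After [1], SURF [6] and SURFACE [7] gave convergence guarantees for steering scalarization weights towards a target distribution on a regular front. We bound the FD itself, and we assume no regularity.

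### 2.2 Coresets for $K$-center

Problem (2) is a $K$-center problem, and our reference sets are *strong coresets* for it; see the survey [8]. Farthest-first gives a strong coreset with $K+1$ points and factor 3. Grids give factor $1+\varepsilon$ with $K\cdot O(1/\varepsilon)^m$ points. The dimension-free core-sets of Bădoiu, Har-Peled and Indyk [9] describe one good clustering, and do not control the cost of other designs.

The closest earlier results concern $K=1$. There $\sqrt2$ is the known threshold for small summaries that answer farthest-point queries [10, 11]. We use the enclosing-ball inequality from this literature, together with a counting argument in the style of Rankin [12]. For general $K$, coresets of polynomial size are known for $K$-center in minor-free graph metrics [13]. Dimension-free coresets are known for the average distance, which is the IGD indicator of MOO [14]. We treat the maximum distance in Euclidean space for all $K$ and find the exact exponent.

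### 2.3 Bounded archives and complexity

One-pass algorithms for $K$-center achieve a factor $2+\varepsilon$ with memory linear in $K$ [15]. In high-dimensional Euclidean space, a factor $1.8+\varepsilon$ is known with memory exponential in $K$ [16]. Our archive uses the geometric window of scales from [15]. Distances to higher-rank neighbours also appear in the density estimate of SPEA2 [17].

Many min–max problems are complete for the second level of the polynomial hierarchy [18, 19]. For FD design, we locate the approximation factor at which that level is reached.

## 3 Reference sets from graded packings

### 3.1 The optimal size of a reference set

In experiments, FD is evaluated on a finite sample of the front, and the design being evaluated may lie off the front. The following definition says when this evaluation is reliable.

**Definition 1 (Reference set).** A finite set $\mathbb W\subset\mathcal T$ is an *$\alpha$-reference set* if every design $\mathbb Y\subset\mathbb R^m$ satisfies

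$$\mathrm{FD}_{\mathbb W}(\mathbb Y)\le\mathrm{FD}_{\mathcal T}(\mathbb Y)\le\alpha\,\mathrm{FD}_{\mathbb W}(\mathbb Y). \tag{3}$$

For $\alpha>\sqrt2$, put $R_0=0$. As long as $R_{i-1}\le1$, define $R_i=R_i(\alpha)>0$ by

$$2R_i^2=G_\alpha(R_{i-1}),\qquad G_\alpha(R)=\alpha^2+1-2\alpha\sqrt{1-R^2}. \tag{4}$$

Let $j(\alpha)$ be the first index with $R_j>1$. Appendix A.1 shows that it is finite, and that $j(\sqrt2+\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$. We call $\alpha$ a *breakpoint* if $R_i(\alpha)=1$ for some $i$. Each $i$ gives at most one breakpoint.

**Theorem 2 (Size of reference sets).** *Fix $\alpha>\sqrt2$.*

1. *For all $m$ and $K$, every compact front in $\mathbb R^m$ has an $\alpha$-reference set with at most $C_\alpha K^{j(\alpha)}$ points.*
2. *Suppose that $\alpha$ is not a breakpoint, $K\ge C_\alpha$ and $m\ge C_\alpha\log K$. Then there is a connected compact front in $\mathbb R^m$ on which every $\alpha$-reference set has at least $c_\alpha K^{j(\alpha)}$ points.*

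The two parts are proved in Appendices A.3 and A.4. The optimal exponent is thus a step function of the accuracy (Table 1).

Table 1: Worst-case order of the smallest reference set. Breakpoints are rounded; the first is $1+\sqrt2$.

| $\alpha$ | above 2.414 | 1.967 to 2.414 | 1.791 to 1.967 | 1.696 to 1.791 | 1.636 to 1.696 |
|---|---|---|---|---|---|
| Size | $K$ | $K^2$ | $K^3$ | $K^4$ | $K^5$ |

### 3.2 Graded packings

Fix $\alpha>\sqrt2$ and write $j=j(\alpha)$. By Appendix A.1, there are radii $0=r_0<r_1<\dots<r_j=1$, depending only on $\alpha$, such that

$$D_i^2:=G_\alpha(r_{i-1})>2r_i^2\qquad(1\le i\le j). \tag{5}$$

Define integers

$$N_0=0,\qquad N_i=\left\lfloor\frac{D_i^2}{D_i^2-2r_i^2}\,(2KN_{i-1}+1)\right\rfloor. \tag{6}$$

Then $1\le N_i=O_\alpha(K^{i-1})$ for $1\le i\le j$.

**Definition 3 (Graded packing).** A finite sequence $\mathbb W=(w^{(1)},w^{(2)},\dots)$ in $\mathcal T$ is an *$\alpha$-graded packing at scale $s>0$* if, for all $l$ and all $1\le i\le j$, at most $KN_{i-1}$ of the points before $w^{(l)}$ lie within distance $sD_i$ of it. It is *saturated* if no point of $\mathcal T$ can be appended.

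The condition for $i=1$ is that of an ordinary packing with separation greater than $(\alpha-1)s$. By compactness, appending points therefore reaches saturation after finitely many steps.

**Theorem 4 (Covering a graded packing covers the front).** *Let $\mathbb W$ be an $\alpha$-graded packing at scale $s$, and let $\mathbb Y$ be a design with $\mathrm{FD}_{\mathbb W}(\mathbb Y)\le s$. Then $|\mathbb W|\le KN_j$. If $\mathbb W$ is saturated, then also $\mathrm{FD}_{\mathcal T}(\mathbb Y)\le\alpha s$.*

The proof is in Appendix A.2. By saturation, each point $y$ of the front has many neighbours in $\mathbb W$ at some level $i$. One design point must cover many of them. The condition at level $i-1$ forces these neighbours to be spread out, which in turn forces that design point to be near $y$.

**Remark.** Enlarging an ordinary max-packing design does not have this effect. Take $n$ orthonormal vectors and, far from them, two points $w,y$ at distance $\sqrt2-\delta$. A max-packing design with at most $n$ points omits one of the two, say $y$. The design $\{0,\ w+(w-y)/\|w-y\|\}$ covers that packing with radius 1, yet is at distance $1+\sqrt2-\delta$ from $y$.

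### 3.3 Graded packings as a surrogate of FD design

A reference set replaces the maximum over the front in (2) by a maximum over polynomially many known points.

**Corollary 5 (Surrogate for minimal FD).** *Let $\mathbb W$ be an $\alpha$-reference set. Let $\mathbb Y^{\rm Ref}$ minimize $\mathrm{FD}_{\mathbb W}$ over Pareto designs, with value $d^{\rm Ref}$. Then*

$$d^{\rm Ref}\le d^{\rm FD}\le\mathrm{FD}_{\mathcal T}(\mathbb Y^{\rm Ref})\le\alpha\,d^{\rm Ref}. \tag{7}$$

The first inequality holds because $\mathbb W\subset\mathcal T$, the second by the definition of $d^{\rm FD}$, and the third by (3). Below $\sqrt2$, no small subset supports such a statement. This is the familiar obstruction for a single center (compare [11]).

**Proposition 6 (Exponential size below $\sqrt2$).** *Fix $1\le\alpha<\sqrt2$ and let $K=1$. For each $m\ge3$, there is a connected compact front in $\mathbb R^m$ on which $d^{\rm FD}\le\alpha\min_{c\in\mathcal T}\mathrm{FD}_{\mathbb W}(\{c\})$ requires $|\mathbb W|\ge e^{c_\alpha m}$ for $\mathbb W\subset\mathcal T$.*

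## 4 Optimization of a size-$K$ design

Proposition 6 concerns only surrogates built from subsets. To compare all surrogates, we need a model of computation. As in [1], we let a neural network describe the front.

An input consists of a ReLU network $h:[0,1]^n\to\mathbb R^m$ with rational weights, an integer $K$ in unary, and a rational $\eta>0$. The image $\mathcal T=h([0,1]^n)$ is assumed to consist of mutually nondominated vectors, so it is a connected compact front. A packing can be checked directly from its $K$ preimages. Hence $d^{\rm Pack}$ can be computed to precision $\eta$ in polynomial time with an NP oracle.

**Theorem 7 (The $\sqrt2$ threshold).** *For fronts given by ReLU networks, the following hold.*

1. *For fixed $\alpha>\sqrt2$, a polynomial-time algorithm with an NP oracle finds a Pareto design with $\mathrm{FD}_{\mathcal T}(\mathbb Y)\le\alpha\,d^{\rm FD}+\eta$.*
2. *For fixed $1\le\alpha<\sqrt2$, it is $\Sigma_2^p$-hard, given $r>0$, to distinguish $d^{\rm FD}\le r$ from $d^{\rm FD}>\alpha r$, even when $K=1$. An algorithm as in part 1 for such an $\alpha$ would collapse the polynomial hierarchy to $\mathrm P^{\rm NP}$.*

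The proof is in Appendix A.5. Unless the hierarchy collapses, the extra nesting in (2) is therefore a real obstacle below $\sqrt2$, and it can be removed above $\sqrt2$.

**Algorithms.** Let $\rho_q(y,\mathbb W)$ be the distance from $y$ to its $q$-th nearest point of $\mathbb W$, or $+\infty$ if $|\mathbb W|<q$. A graded packing is grown by repeatedly solving the max–min problem

$$\max_{y\in\mathcal T}\ \min_{1\le i\le j}\ \frac{\rho_{KN_{i-1}+1}(y,\mathbb W)}{D_i} \tag{8}$$

and appending a maximizer while the value exceeds $s$. Only $O_\alpha(1)$ scales are needed. If objective vectors arrive one at a time, the scales can be chosen online.

**Theorem 8 (One-pass archive).** *Fix $\alpha>\sqrt2$. A deterministic one-pass algorithm stores $O_\alpha(K^{j(\alpha)})$ vectors, and these form at all times an $\alpha$-reference set of the vectors seen so far.*

*Conversely, under the assumptions of Theorem 2(2), any deterministic encoding of finite fronts that determines, for every design, a number in $[\mathrm{FD}_{\mathcal T}/\alpha,\ \mathrm{FD}_{\mathcal T}]$ needs $c_\alpha K^{j(\alpha)}$ bits in the worst case.*

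The proof is in Appendix A.6. Solving $K$-center on the archive, with centers anywhere in $\mathbb R^m$, gives a one-pass $(\sqrt2+\varepsilon)$-approximation that stores polynomially many points. That last step need not run in polynomial time.

## 5 Conclusions and further works

**Conclusions.** Graded packings bring the factor of the packing surrogate down to any constant above $\sqrt2$, with a size that is polynomial in $K$ and independent of the number of objectives. Away from breakpoints, their size is optimal among reference sets. Below $\sqrt2$, FD design on ReLU fronts is $\Sigma_2^p$-hard.

**Limitations and future works.** Theorem 7(1) uses an NP oracle. It does not give a polynomial-time factor below 2 for explicit point sets, where there is a long-standing gap [20]. The lower bound in Theorem 2 uses designs off the front, and a smaller exponent may suffice for Corollary 5 alone. The breakpoints and the value $\alpha=\sqrt2$ are not settled. The hardness proof uses nonconvex problems with a growing number of objectives, so convex problems may have a smaller threshold. The constants $C_\alpha$ grow quickly near $\sqrt2$, and we report no experiments.

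## A Complete proofs of theoretical results

The upper bounds below hold for arbitrary nonempty compact subsets of $\mathbb R^m$.

### A.1 Properties of the recursion

Put $t=\sqrt{1-R^2}$ and $\kappa^2=(\alpha^2-2)/4$, with $\kappa>0$. Expanding (4) gives

$$G_\alpha(R)-R^2=(\alpha-t)^2,\qquad \tfrac12G_\alpha(R)-R^2=(t-\alpha/2)^2+\kappa^2. \tag{9}$$

By the second identity, $R_i^2$ grows by at least $\kappa^2$ in each step, so $j=j(\alpha)$ is finite.

The function $G_\alpha(R)$ is continuous and strictly increasing in both variables. Hence $R_i(\alpha)$, for $i\ge1$, is continuous and strictly increasing wherever it is defined. This has two consequences.

- Every $\alpha'<\alpha$ close enough to $\alpha$ satisfies $j(\alpha')=j$ and $R_{j-1}(\alpha')<1$. Taking $r_i=R_i(\alpha')$ for $i<j$, and $r_j=1$, gives (5).
- If $\alpha$ is not a breakpoint, every $\beta>\alpha$ close enough to $\alpha$ satisfies $R_{j-1}(\beta)<1$.

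For the order of $j$, let $\alpha\downarrow\sqrt2$ and put $x_i=R_i^2-1+\alpha^2/4$. By (9), the increment $x_{i+1}-x_i$ is within a factor 4 of $x_i^2+\kappa^2$. So $O(1/\kappa)$ terms satisfy $|x_i|\le\kappa$, and $O(1+2^{-l}/\kappa)$ terms satisfy $2^l\kappa\le|x_i|\le2^{l+1}\kappa$. Summing over the $O(\log(1/\kappa))$ relevant values of $l$ gives $j=O(1/\kappa)$.

When $x_i\le0$, we have $|x_i|\le1/2$, and the increment is at most $x_i^2/2+\kappa^2\le|x_i|/4+\kappa^2$. Thus the first term that is at least $-\kappa$ is negative. From there, reaching $\kappa$ takes $\Omega(1/\kappa)$ steps. Since $\kappa^2=\Theta(\alpha-\sqrt2)$, the stated order follows.

### A.2 Graded packings

We prove Theorem 4 after two lemmas. The *circumradius* of a nonempty finite set is the radius of its smallest enclosing ball.

**Lemma 9.** *Let a nonempty finite set have circumradius at least $r$. If it lies within distance $D$ of $y$ and within distance $1$ of $c$, then*

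$$\|y-c\|\le\sqrt{D^2-r^2}+\sqrt{1-r^2}.$$

*Proof.* Let the smallest enclosing ball have center $o$ and radius $R\ge r$. Then $o=\sum_x\lambda_xx$ is a convex combination of points of the set at distance exactly $R$ from $o$. Otherwise a hyperplane would separate $o$ from those points, and a small move of $o$ would reduce the radius. For any $p$,

$$\sum_x\lambda_x\|x-p\|^2=R^2+\|o-p\|^2.$$

Taking $p=y$ and $p=c$ gives $\|o-y\|^2\le D^2-r^2$ and $\|o-c\|^2\le1-r^2$. The triangle inequality completes the proof. □

**Lemma 10.** *For $1\le i\le j$, a ball of radius $sr_i$ contains at most $N_i$ points of an $\alpha$-graded packing at scale $s$.*

*Proof.* Rescale so that $s=1$. Suppose that the ball contains $n\ge1$ of the points, and let $\bar x$ be their mean. The mean minimizes the sum of squared distances, so

$$\sum_{x,x'}\|x-x'\|^2=2n\sum_x\|x-\bar x\|^2\le2n^2r_i^2.$$

Charge each unordered pair at distance at most $D_i$ to its later point. By Definition 3, there are at most $nKN_{i-1}$ such pairs. The left side is therefore at least $D_i^2\,n(n-1-2KN_{i-1})$. Rearranging gives $n(D_i^2-2r_i^2)\le D_i^2(2KN_{i-1}+1)$, that is, $n\le N_i$. □

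*Proof of Theorem 4.* Rescale so that $s=1$. Since $r_j=1$, each unit ball around a point of $\mathbb Y$ contains at most $N_j$ points of $\mathbb W$. Hence $|\mathbb W|\le KN_j$.

Now let $\mathbb W$ be saturated and let $y\in\mathcal T$. Since $y$ cannot be appended, there is a level $i$ at which more than $KN_{i-1}$ points of $\mathbb W$ lie within $D_i$ of $y$. Some $c\in\mathbb Y$ is within distance 1 of more than $N_{i-1}$ of them. This subset has circumradius at least $r_{i-1}$, by Lemma 10 if $i\ge2$ and trivially if $i=1$. Lemma 9 and the first identity in (9) give

$$\|y-c\|\le\sqrt{D_i^2-r_{i-1}^2}+\sqrt{1-r_{i-1}^2}=\alpha.\qquad\square$$

Since $D_i\le\alpha+1$, saturation also implies

$$\text{every point of }\mathcal T\text{ lies within }(\alpha+1)s\text{ of }\mathbb W. \tag{10}$$

### A.3 Upper bound for reference sets

*Proof of Theorem 2(1).* If $|\mathcal T|\le K$, take $\mathbb W=\mathcal T$.

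Otherwise, choose $K+1$ points by the farthest-first rule: start anywhere in $\mathcal T$, and repeatedly add a point farthest from those already chosen. Call this set $\mathbb P$. Let $\sigma>0$ be the distance from its last point to the earlier ones. The points of $\mathbb P$ are pairwise at least $\sigma$ apart, and every point of $\mathcal T$ is within $\sigma$ of $\mathbb P$. For any design, two points of $\mathbb P$ share a nearest design point, so $\mathrm{FD}_{\mathbb P}(\mathbb Y)\ge\sigma/2$.

Choose $\alpha'\in(\sqrt2,\alpha)$ with $j(\alpha')=j(\alpha)=j$, and use the constants (5) and (6) for $\alpha'$. Choose $\lambda>1$ with $\lambda\alpha'\le\alpha$, and an integer $L$ with $\lambda^L\ge6$. For $0\le l\le L$, grow an $\alpha'$-graded packing $\mathbb W_l$ at scale $s_l=\lambda^l\sigma/2$. Stop when it is saturated or has $KN_j+1$ points. Put

$$\mathbb W=\mathbb P\cup\mathbb W_0\cup\dots\cup\mathbb W_L,$$

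so that $|\mathbb W|=O_\alpha(K^j)$.

Let $\mathbb Y$ be a design, and put $F=\mathrm{FD}_{\mathbb W}(\mathbb Y)\ge\sigma/2$. If $F\ge3\sigma$, then $\mathrm{FD}_{\mathcal T}(\mathbb Y)\le F+\sigma\le4F/3<\alpha F$.

Otherwise, some $l$ satisfies $F\le s_l\le\lambda F$. The first part of Theorem 4 gives $|\mathbb W_l|\le KN_j$, so $\mathbb W_l$ is saturated. The second part then gives $\mathrm{FD}_{\mathcal T}(\mathbb Y)\le\alpha's_l\le\alpha F$. □

### A.4 Lower bounds for reference sets

*Proof of Theorem 2(2).* Write $j=j(\alpha)$. Choose $\beta\in(\alpha,\alpha+1)$ with $R_{j-1}(\beta)<1$. In this proof $R_i$ means $R_i(\beta)$. Put

$$\delta=\frac{\beta-\alpha}{2},\qquad q=\Big\lceil\frac{\pi R_j}{2\delta}\Big\rceil,\qquad b=\Big\lfloor\frac{K}{j(q+1)}\Big\rfloor.$$

We may assume $b\ge2$. The proof has three parts.

**Part 1: a connected set.** Consider the tree of words of length at most $j$ over $\{0,\dots,b-1\}$. A word of length $j-i$ has *height* $i$, and words of height 0 are *leaves*. Take orthonormal vectors $e_v$, one for each nonempty word. Set $p_\emptyset=0$. For $v$ of height $i\ge1$ and a letter $a$, set

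$$p_{va}=p_v+\sqrt{R_i^2-R_{i-1}^2}\;e_{va}.$$

Let $\ell(v)=p_{v0\cdots0}$ be the point of the first leaf at or below $v$. For $v$ of height $i\ge1$ and $a\ne0$, the vectors $\ell(va)-p_v$ and $\ell(v0)-p_v$ are orthogonal and have norm $R_i$. Let $\Gamma_{va}$ be the quarter circle with center $p_v$ from $\ell(va)$ to $\ell(v0)$. Define $\mathcal T_v=\{p_v\}$ for a leaf, and otherwise

$$\mathcal T_v=\bigcup_a\mathcal T_{va}\ \cup\ \bigcup_{a\ne0}\Gamma_{va}.$$

By induction on the height $i$ of $v$, the set $\mathcal T_v$ is compact and connected. Moreover, every vector in $\mathcal T_v-p_v$ has norm $R_i$ and lies in the span of the $e_u$ with $u$ strictly below $v$. The points of distinct leaves are at least $\sqrt2R_1=\beta-1$ apart. Put $\mathcal T=\mathcal T_\emptyset$.

Call a leaf $z$ *special* if it has no letter 0. Let $\Gamma_z^\circ$ be $\Gamma_z$ without its endpoint other than $p_z$. Points of $\Gamma_z^\circ$ have a positive $e_z$-coordinate, and a zero $e_{z'}$-coordinate for every other special leaf $z'$. So these $(b-1)^j$ sets are pairwise disjoint.

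**Part 2: a design that misses one arc.** Fix a special leaf $z$ and put $y=p_z$. We construct a design $\mathbb Y_z$ that covers $\mathcal T\setminus\Gamma_z^\circ$ with radius 1, and whose points are all at distance at least $\beta-\delta$ from $y$.

Unfolding the definition along $z$ shows that $\mathcal T\setminus\Gamma_z^\circ$ is contained in the union of two kinds of pieces. In both, $v$ is a proper prefix of $z$, of height $i$.

*Subtrees $\mathcal T_{va}$, where $va$ is not a prefix of $z$.* Put $t=\sqrt{1-R_{i-1}^2}$. By orthogonality, (4) and (9),

$$\|y-p_{va}\|^2=2R_i^2-R_{i-1}^2=(\beta-t)^2.$$

Use the design point

$$c=p_{va}+t\,\frac{p_{va}-y}{\|p_{va}-y\|}.$$

Then $\|c-y\|=\beta$. Also $c-p_{va}$ is orthogonal to $\mathcal T_{va}-p_{va}$. So every point of $\mathcal T_{va}$ is at distance $\sqrt{R_{i-1}^2+t^2}=1$ from $c$.

*Arcs $\Gamma_{va}$, where $a\ne0$ and $va\ne z$.* A point $x$ of the arc satisfies

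$$x-p_v=\cos\theta\,(\ell(va)-p_v)+\sin\theta\,(\ell(v0)-p_v)$$

for some $\theta\in[0,\pi/2]$. Since $z$ is special, $y-p_v$ is orthogonal to $\ell(v0)-p_v$. Its inner product with $\ell(va)-p_v$ is nonnegative. All these vectors have norm $R_i$, so $\|x-y\|\ge\|\ell(va)-y\|$. Furthermore $\ell(va)\ne y$, because $z$ has no letter 0 and $va\ne z$. Hence $\|x-y\|\ge\beta-1$.

Choose $q$ points of the arc such that all of it lies within $\delta$ of them. For each chosen point $x$, use the design point $x+(1-\delta)(x-y)/\|x-y\|$. These design points cover the arc with radius 1 and are at distance at least $\beta-\delta$ from $y$.

We have used at most $jb(q+1)\le K$ points in total.

**Part 3: few objectives.** Every point of $\mathcal T$ and of each $\mathbb Y_z$ is a combination of at most $3j$ of the $e_v$. Choose $\tau>0$, depending only on $\alpha$, so small that

$$(\beta-\delta)\sqrt{1-6j\tau}>\alpha\mu,\qquad\text{where }\mu=\sqrt{1+6j\tau}.$$

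There are at most $jK^j$ nonempty words. Hoeffding's inequality for random sign vectors and a union bound give that many unit vectors, in dimension $O_\alpha(\log K)$, with pairwise inner products at most $\tau$ in absolute value. Let $A$ be the linear map sending the $e_v$ to these vectors. If $\xi$ has at most $6j$ nonzero coordinates, then

$$\big|\|A\xi\|^2-\|\xi\|^2\big|\le\tau\Big(\sum_v|\xi_v|\Big)^2\le6j\tau\|\xi\|^2.$$

Consequently, for every special leaf $z$,

$$A\mathbb Y_z\text{ covers }A(\mathcal T\setminus\Gamma_z^\circ)\text{ with radius }\mu,\qquad\operatorname{dist}(Ap_z,A\mathbb Y_z)>\alpha\mu. \tag{11}$$

Place $A\mathcal T$ isometrically in the hyperplane $\sum_iy_i=0$ of $\mathbb R^m$. It is a connected compact front.

Let $\mathbb W\subset A\mathcal T$ have fewer than $(b-1)^j$ points, and choose one preimage in $\mathcal T$ for each. These preimages miss some $\Gamma_z^\circ$. By (11), the design $A\mathbb Y_z$ violates (3). Finally, $(b-1)^j\ge c_\alpha K^j$. □

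*Proof of Proposition 6.* Let $\mathcal T$ be the unit sphere of the hyperplane $\sum_iy_i=0$. Then $d^{\rm FD}=2$ for $K=1$. Choose $\delta\in(0,1)$ with $\alpha\sqrt{2+2\delta}<2$.

For $w\in\mathcal T$, the cap $\{c\in\mathcal T:\langle c,w\rangle\le-\delta\}$ has normalized measure at most $e^{-(m-1)\delta^2/2}$ [21, Lemma 2.2]. If $|\mathbb W|<e^{(m-1)\delta^2/2}$, some $c\in\mathcal T$ avoids the caps of all $w\in\mathbb W$. It satisfies $\mathrm{FD}_{\mathbb W}(\{c\})\le\sqrt{2+2\delta}<d^{\rm FD}/\alpha$. □

### A.5 The complexity threshold

*Proof of Theorem 7(1).* The weights of $h$ give a Lipschitz bound with polynomially many bits. Hence there is a grid in $[0,1]^n$, whose points have polynomially many bits, such that every point of $\mathcal T$ is within $\eta'=\eta/(\alpha+1)$ of its image $\mathcal T'$. Squared distances in $\mathcal T'$ are rationals with a common denominator of polynomial length.

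We apply Appendix A.3 to $\mathcal T'$. Take $\alpha'$ and $\lambda$ rational. Since (5) is strict, we may also take each $\sqrt{1-r_i^2}$ rational. All squared thresholds $s_l^2D_i^2$ are then rational. Each of the following questions is in NP, with grid points as certificates:

- Is some point of $\mathcal T'$ at least a given distance from a given list?
- Can some point of $\mathcal T'$ be appended to a given graded packing?
- Do $K$ points of $\mathcal T'$ cover a given list with a given radius?

Binary search finds optimal values, and fixing bits one at a time finds certificates. Polynomially many oracle calls therefore produce $\mathbb W$, and then the design $\mathbb Y$ of Corollary 5 for $\mathcal T'$.

Moving an optimal Pareto design of $\mathcal T$ to $\mathcal T'$ shows that the optimum for $\mathcal T'$ is at most $d^{\rm FD}+\eta'$. Thus

$$\mathrm{FD}_{\mathcal T}(\mathbb Y)\le\alpha(d^{\rm FD}+\eta')+\eta'=\alpha\,d^{\rm FD}+\eta.\qquad\square$$

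*Proof of Theorem 7(2).* Given a Boolean formula $\psi(u,v)$ with $u,v\in\{0,1\}^k$, it is $\Sigma_2^p$-complete to decide whether some $u$ makes $\psi(u,v)$ false for all $v$ [18]. Fix a rational $\delta\in(0,1)$ with

$$\alpha(2+\delta)<2\sqrt2\,(1-\delta). \tag{12}$$

**Part 1: nearly orthogonal directions.** Let $q\ge k/\delta$ be the least such power of 4. Put $P_u(x)=\sum_iu_ix^{i-1}$ over the field $\mathbb F_q$. Define $c(u)\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ to have entry $1/\sqrt q$ at each position $(x,P_u(x))$, and 0 elsewhere. These are rational unit vectors. Distinct polynomials $P_u$ agree at fewer than $k$ points, so

$$0\le\langle c(u),c(u')\rangle\le\delta\qquad(u\ne u').$$

Add one more coordinate, with unit vector $e$. Fix a rational piecewise linear path $(C,S):[0,1]\to\mathbb R^2$ inscribed in the upper unit semicircle. Choose it to run from $(1,0)$ through $(0,1)$ to $(-1,0)$, to be symmetric about the vertical axis, and to have norm at least $1-\delta$ throughout. Write

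$$H(c)=\{C(g)e+S(g)c:0\le g\le1\}.$$

By symmetry, $H(-c)=-H(c)$. We will build a network with image

$$\mathcal U=\bigcup_uH(c(u))\ \cup\bigcup_{u:\ \exists v\ \psi(u,v)}H(-c(u)). \tag{13}$$

**Part 2: the network.** For an input $x\in[0,1]^{2k+1}$, put

$$\hat x_i=\min\{1,\max\{0,2x_i-\tfrac12\}\},\qquad g_0=\max\Big\{0,\ 1-4\max_i\min\{x_i,1-x_i\}\Big\}.$$

Whenever $g_0>0$, the vector $\hat x=(u,v,\sigma)$ is Boolean.

Simulate Boolean circuits on $\hat x$ using $\min$, $\max$ and $1-(\cdot)$. Their values always lie in $[0,1]$ and are exact on Boolean inputs. Let $V$ be the circuit for "$\sigma=0$ or $\psi(u,v)$". For each position $z$, let $\chi_z^+$ be the circuit for "$c(u)_z\ne0$ and $\sigma=0$", and let $\chi_z^-$ be the same with $\sigma=1$.

Put $g=\min\{g_0,V\}$. The network outputs $C(g)$ in coordinate $e$, and in coordinate $z$ it outputs

$$\frac{\min\{S(g),\chi_z^+\}-\min\{S(g),\chi_z^-\}}{\sqrt q}.$$

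This is a ReLU network of polynomial size with rational weights. If $g=0$, its output is $e$. If $g>0$, its output is $C(g)e+(-1)^\sigma S(g)c(u)$ for a Boolean triple with $V=1$. For each such triple, $g$ takes every value in $(0,1]$. So the image is (13).

**Part 3: the gap.** Suppose that $u^*$ makes $\psi$ false for all $v$. Then $H(-c(u^*))$ is not among the sets in (13). Every point of $\mathcal U$ has norm at most 1, and has inner product at least $-\delta$ with $c(u^*)\in\mathcal U$. So $c(u^*)$ covers $\mathcal U$ with radius $\sqrt{2+2\delta}$.

If there is no such $u^*$, then $\mathcal U=-\mathcal U$. Every point of $\mathcal U$ is then at distance at least $2(1-\delta)$ from its negative, which also lies in $\mathcal U$.

Finally, compose the network with $y\mapsto(y,-y)$. This makes the image mutually nondominated and multiplies distances by $\sqrt2$. In the first case $d^{\rm FD}\le2+\delta=:r$. In the second case $d^{\rm FD}\ge2\sqrt2(1-\delta)>\alpha r$.

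The gap in (12) is a positive constant. An algorithm as in part 1, run with small $\eta$ and followed by an oracle evaluation of the FD of its output to precision $\eta$, would distinguish the two cases. This would give $\Sigma_2^p\subset\mathrm P^{\rm NP}$. □

### A.6 The one-pass archive

*Proof of Theorem 8.* Choose $\alpha'\in(\sqrt2,\alpha)$ with $j(\alpha')=j(\alpha)=j$, and use $\alpha'$-graded packings. Choose $\delta\in(0,1)$ and $\lambda>1$ with $(\alpha'+\delta)\lambda\le\alpha$, and an integer $L$ with $\delta\lambda^L\ge\alpha'+2$.

Let $\mathcal S$ be the set of vectors seen so far. Until $K+1$ distinct vectors have appeared, store all of them. After that, maintain a number $r>0$, the *live scales* $r,\lambda r,\dots,\lambda^{L-1}r$, and two invariants.

1. For each live scale $s$, we store a graded packing $\mathbb W_s$. It is saturated in a subset $\mathcal S_s\subset\mathcal S$, which is not stored, and every point of $\mathcal S$ is within $\delta s$ of $\mathcal S_s$.
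2. We store a set $\mathbb Z\subset\mathcal S$ that no design covers with radius $r/\lambda$.

To *offer* a point to a scale means to append it to $\mathbb W_s$ if Definition 3 allows. A rejected point can never be appended later. Thus $\mathbb W_s$ is saturated in the set $\mathcal S_s$ of points offered to it.

Initially, $\mathbb Z$ consists of the first $K+1$ distinct vectors, and $r$ is half their smallest pairwise distance. These vectors are offered to every live scale, and so is each later vector. After each arrival, while some live $\mathbb W_s$ has more than $KN_j$ points, do the following:

- replace $\mathbb Z$ by that $\mathbb W_s$;
- open the scale $\lambda^Lr$ and offer it the points of $\mathbb W_r$;
- discard the scale $r$, and replace $r$ by $\lambda r$.

Before this update, invariant 1 and (10) show that

$$\text{every point of }\mathcal S\text{ lies within }(\alpha'+1+\delta)r\le\delta\lambda^Lr\text{ of }\mathbb W_r. \tag{14}$$

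So invariant 1 holds for the new scale. By Theorem 4, no design covers the new $\mathbb Z$ with radius $s$, and $s$ is at least the old value of $r$. So invariant 2 holds as well.

The loop ends because, once $r$ is large enough, every live packing has a single point. Each of the $O_\alpha(1)$ stored sets has at most $KN_j+1$ points.

Let $\mathbb W$ be the union of the stored sets, let $\mathbb Y$ be a design, and put $F=\mathrm{FD}_{\mathbb W}(\mathbb Y)$. By invariant 2, $F>r/\lambda$. If $F\le\lambda^{L-1}r$, some live scale satisfies $F\le s\le\lambda F$. Theorem 4 and invariant 1 then give

$$\mathrm{FD}_{\mathcal S}(\mathbb Y)\le(\alpha'+\delta)s\le\alpha F.$$

Otherwise, (14) gives $\mathrm{FD}_{\mathcal S}(\mathbb Y)\le(1+\delta\lambda)F\le\alpha F$. Hence $\mathbb W$ is an $\alpha$-reference set of $\mathcal S$.

For the converse, take the $(b-1)^j$ points $Ap_z$ of Appendix A.4 with $z$ special. They are distinct by (11), and each nonempty subset of them is a front. Suppose that $Ap_z$ belongs to one such subset and not to another. By (11), the number reported for $A\mathbb Y_z$ must exceed $\mu$ on the first subset and be at most $\mu$ on the second. All $2^{(b-1)^j}-1$ nonempty subsets therefore need distinct encodings, which requires $c_\alpha K^j$ bits. □
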